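# Nonlinear Function Approximation: Blind Random Search in a Greedy Algorithm Is Almost Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy algorithms converge at a rate that does not depend on the dimension, but each step contains a search that apparently does. The simplest implementation, used by Hofinger, draws randomly signed elements until one of them keeps the squared residual below $M/k$. We ask how many trials this takes.

We show that $\mathcal O(\log k)$ trials per step suffice on average, for every dictionary, if the data has a bounded representing density whose $L^1$-norm is below the smoothness parameter. Consequently, if this parameter is enlarged by a factor $1+\eta$, blind search is within a factor $\mathcal O(\eta^{-1}\log k)$ of every rule that selects an equally weighted approximation of comparable accuracy from the same draws, even in hindsight. The factor $\eta^{-1}$ is sharp up to logarithms. For sums of Gaussians in $d$ variables, the cost per step is of exact order $k^{d/4}$ if the approximations have to be as smooth as the data, and polylogarithmic for every fixed $\eta>0$.

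**Keywords:** Greedy Algorithm, Nonlinear Function Approximation, Random Search, Rejection Sampling

**AMS Subject Classification:** 41A46, 41A65, 65C05, 68W20

## 1 Introduction

Let $H$ be a real separable Hilbert space, $(P,\mu)$ a probability space of parameters, and $\Phi:P\to H$ a measurable map with $\|\Phi(t)\|\le 1$. We approximate $f\in H$ by averages

$$f_k=\frac1k\sum_{i=1}^k g_i,\qquad g_i\in G_b:=\{\pm b\,\Phi(t)\mid t\in P\}. \tag{1.1}$$

Shallow neural networks and radial basis functions are the standard examples. The number $b$ bounds the sum of the absolute values of the coefficients, and thereby controls the smoothness of $f_k$.

If $f\in\overline{\mathrm{co}}(G_b)$ and $M>b^2$, the elements $g_k$ can be chosen greedily such that $\|f-f_k\|^2\le M/k$ (cf. [1, 7]). No minimization is required, since any element that preserves this inequality will do (see [4, 9], and [3] for a related idea). Such an element still has to be found. In the numerical section of [9], Hofinger finds it by trial and error, as in Algorithm 1.1. His implementation enlarges $b$ when a step takes too long. We keep $b$ fixed and study $T_K$, the total number of trials in the first $K$ steps.

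Algorithm 1.1: Greedy approximation with blind random search.

---

Fix $b>0$ and $M>b^2$, and start from $f_0=0$.

**for** $k:=1$ **to** $K$ **do**

Draw independent trials $g=\pm b\,\Phi(t)$, with $t\sim\mu$ and an independent fair sign, until

$$\Big\|f-\frac{k-1}{k}f_{k-1}-\frac1k g\Big\|^2\le\frac Mk. \tag{1.2}$$

Call the accepted trial $g_k$ and put $f_k=\frac{k-1}{k}f_{k-1}+\frac1k g_k$.

**end for**

---

The available estimates suggest that $T_K$ is large. A Taylor expansion in [9, Remark 4.8] leads to $k^{1/4}$ trials in step $k$ for a smooth family with one parameter, and with $d$ parameters it gives $k^{d/4}$. For the faster orthogonal greedy algorithm, [15, Theorem 5.2] asks for more than $K^{d/2}$ random candidates per step. For equal weights, the bound of [5, Theorem 1], which improves [10], reaches the squared error $\mathcal O(1/K)$ with $K$ candidates per step, although these are drawn from the representing measure of $f$ itself.

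One draw per step suffices if the coefficients are free and $f$ has the form

$$A\rho:=\int_P\rho(t)\Phi(t)\,d\mu(t)$$

(see [8, 13]). The error is then governed by $\|\rho\|_2$ or $\|\rho\|_\infty$ instead of $\|\rho\|_1$, and the approximations are not confined to $\overline{\mathrm{co}}(G_b)$ with $b$ close to $\|\rho\|_1$.

Algorithm 1.1 can also be read as a symmetric random walk $kf_k$ that is kept inside a moving ball, a step being discarded only when this is unavoidable. Smirnov and Vershynin [14, Lemma 3.3] show that this policy is optimal for the simple walk in a fixed interval. In higher dimensions they treat a fixed body and use a Metropolis rule instead.

Our question is how much Algorithm 1.1 loses against the best use of its random draws. The main estimate is that, for $f=A\rho$ with $\|\rho\|_1<b$,

$$\mathbb E\,T_K\le \frac{C}{1-b^2/M}\Big(1+\frac{\|\rho\|_\infty}{b-\|\rho\|_1}\Big)K\log(K+1). \tag{1.3}$$

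The constant $C$ is absolute, no regularity of $\Phi$ is assumed, and the algorithm does not know $\rho$. The estimate persists for noisy data. We complement it in three ways:

1. For each individual $f$, Algorithm 1.1 with $b=(1+\eta)B$ competes, up to a factor $\mathcal O(\eta^{-1}\log K)$, with all rules that select $K$ of their draws and give them coefficients $\pm B/K$.
2. The factor $\eta^{-1}$ is necessary up to logarithms. Without a margin the loss can be $K^{1/2-o(1)}$.
3. In the experiment of [9] the exponent $1/4$ is sharp at the exact smoothness parameter, and it disappears for every larger one.

Section 2 introduces a seminorm that measures the difficulty of a step. We use it in Section 3 to prove (1.3). Section 4 is devoted to optimality, and Section 5 to Gaussian functions.

## 2 A Seminorm for the Difficulty of a Step

In this section $b\le1$ and $N\ge1$ are fixed. The symbols $\mathbb E_g$ and $\mathbb P_g$ refer to a single trial $g$, and $x_\pm:=\max\{\pm x,0\}$. For $w\in H$ let $\theta(w)\ge0$ be the unique solution of

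$$\theta=N\,\mathbb E_g\big(|\langle w,g\rangle|-\theta\big)_+. \tag{2.1}$$

This is an expectile of $\langle w,g\rangle$ in the sense of [12]. We put $\ell(w):=1+\theta(w)$ and

$$\sigma(w,L):=\frac{N}{\ell(w)}\,\mathbb E_g\min\big\{(|\langle w,g\rangle|-\theta(w))_+,\,L\big\}.$$

The function $\sigma(w,\cdot)$ is nondecreasing and equals $\theta(w)/\ell(w)$ for $L\ge\|w\|$. It records how much of the expectation in (2.1) comes from scales below $L$.

**Lemma 2.1.**

(a) *$\theta$ is a seminorm with $\theta(w)\le\|w\|$ and $\mathbb E_g|\langle w,g\rangle|\le2\theta(w)$.*

(b) *If $\|\rho\|_1+\|\rho\|_\infty/N\le b$, then $|\langle w,A\rho\rangle|\le\theta(w)$.*

(c) *If $\theta(w)\le\theta(v)$ and $\|v-w\|\le R$, then $\sigma(w,R)\le\sigma(v,2R)$.*

*Proof.* For $a\ge0$ we have $\theta(w)\le a$ if and only if $N\mathbb E_g(|\langle w,g\rangle|-a)_+\le a$. This gives homogeneity, the bound $\theta(w)\le\|w\|$ and, since $x\mapsto x_+$ is subadditive, the triangle inequality. Next we integrate

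$$|\langle w,b\Phi(t)\rangle|\le\theta(w)+\big(|\langle w,b\Phi(t)\rangle|-\theta(w)\big)_+.$$

Integration against $\mu$ gives the rest of (a), and integration against $|\rho|\mu/b$ gives (b).

For (c) put $a:=N\mathbb E_g(|\langle v,g\rangle|-\theta(v)-2R)_+$. The assumptions and $\|g\|\le1$ imply $N\mathbb E_g(|\langle w,g\rangle|-\theta(w)-R)_+\ge a$. By (2.1) and the monotonicity of $x\mapsto(x-a)/(x+1)$,

$$\sigma(w,R)\le\frac{\theta(w)-a}{\theta(w)+1}\le\frac{\theta(v)-a}{\theta(v)+1}=\sigma(v,2R).\qquad\square$$

We will regularize the residual with respect to this seminorm. For $v\in H$ and $s\ge0$ let

$$Q(v,s):=\min_{w\in H}\Big\{\tfrac12\|v-w\|^2+s\,\ell(w)\Big\}. \tag{2.2}$$

The minimizer $w_s$ is unique and depends continuously on $(v,s)$. The following properties of this Moreau envelope are standard (cf. [11]).

**Lemma 2.2.** *We have $\|w_s\|\le\|v\|$, $\theta(w_s)\le\theta(v)$ and $s\le Q(v,s)\le s\,\ell(v)$. Furthermore, for all $x\in H$,*

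$$Q(v,s)=\int_0^s\ell(w_r)\,dr,\qquad Q(v+x,s)\ge Q(v,s)+\langle v-w_s,x\rangle.$$

*Proof.* The bounds for $\theta(w_s)$ and $Q$ follow from $\ell\ge1$ and comparison with $w=v$. As a minimum of affine functions, $Q(v,\cdot)$ is concave with supergradient $\ell(w_s)$. It tends to $0$ as $s\to0$, which gives the integral formula. The optimality condition for (2.2) reads

$$s\,\ell(w)\ge s\,\ell(w_s)+\langle v-w_s,w-w_s\rangle\quad\text{for all } w.$$

With $w=0$ it gives $\langle v-w_s,w_s\rangle\ge0$, hence $\|w_s\|\le\|v\|$. Adding to it the inequality

$$\tfrac12\|v+x-w\|^2\ge\tfrac12\|v-w_s\|^2+\langle v-w_s,x+w_s-w\rangle$$

and minimizing over $w$ gives the last assertion. $\square$

## 3 The Number of Trials

Throughout this section we set $\kappa:=1-b^2/M$ and assume that there is $\rho\in L^\infty(\mu)$ with

$$\|\rho\|_1<b,\qquad\|f-A\rho\|\le\frac\kappa6\sqrt{\frac MK}. \tag{3.1}$$

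We apply Section 2 with

$$N:=1+\frac{\|\rho\|_\infty}{b-\|\rho\|_1}.$$

Dividing $f$, $b$ and $\rho$ by $\sqrt M$ changes neither $\kappa$, $N$ nor $T_K$. In the lemmas and proofs we therefore take $M=1$. Then $b^2=1-\kappa$ and $\|f\|\le b+\kappa/6\le1$.

The state before step $k$ is described by

$$v_k:=kf-(k-1)f_{k-1},\qquad y_k:=\tfrac12\big(k-\|v_k\|^2\big).$$

A trial $g$ is accepted if and only if $\|v_k-g\|^2\le k$, and we have $v_{k+1}=v_k+f-g_k$. The previous step guarantees $\|v_k-f\|^2\le k-1$. Hence $\|v_k\|\le\sqrt{k-1}+1\le\sqrt{2k}$ and

$$\begin{aligned}\|v_k-g\|^2&=\|v_k-f\|^2+2\langle v_k,f-g\rangle+\|g\|^2-\|f\|^2\\&\le k-\kappa+2\langle v_k,f-g\rangle.\end{aligned} \tag{3.2}$$

From (3.1) and Lemma 2.1(b) we obtain

$$|\langle w,f\rangle|\le\theta(w)+\kappa/4\qquad\text{for }\|w\|\le\sqrt{2K}. \tag{3.3}$$

Let $p_k$ be the probability, given $v_k$, that a trial is accepted in step $k$. We call the step *easy* if $p_k\ge1/2$ and *hard* otherwise.

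**Lemma 3.1.** *Let $k\le K$.*

(a) *Every trial with $\langle v_k,g\rangle\ge\theta(v_k)-\kappa/4$ is accepted. Moreover $p_k>0$ and*

$$u_k(L):=\frac{\sigma(v_k,L)}{2Np_k}\le\frac{L}{\ell(v_k)}.$$

(b) *Every accepted trial satisfies $\langle v_k,g\rangle\ge-y_k$.*

(c) *In a hard step, $\theta(v_k)>\kappa/4$ and $y_k<1/2$.*

*Proof.* The first claim follows from (3.2) and (3.3). By the symmetry of $g$ it implies $\mathbb P_g(|\langle v_k,g\rangle|>\theta(v_k))\le2p_k$. If $\theta(v_k)>0$, this probability is positive by (2.1), and if $\theta(v_k)=0$, then $p_k\ge1/2$. This proves (a).

Part (b) follows by expanding $\|v_k-g\|^2\le k$. If $\theta(v_k)\le\kappa/4$ or $y_k\ge1/2$, every trial with $\langle v_k,g\rangle\ge0$ is accepted, which proves (c). $\square$

In particular every step terminates almost surely. Given the past, $g_k$ is distributed as a trial conditioned on acceptance, and $\mathbb E\,T_K=\mathbb E\sum_{k\le K}1/p_k$.

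Estimate (1.3) cannot be obtained from a uniform lower bound on $p_k$:

**Remark 3.2.** Before rescaling, take $H=\mathbb R$, $b=1$, $M=2$, and let both $\Phi$ and $\rho$ be the indicator function of a set of measure $q\le1/2$. Then $f=A\rho=q$ and $N\le3$. The trial $g=0$ can be accepted in all steps $k\le2/q^2$. If this happens, the next step has $p_k=q/2$, which is of order $k^{-1/2}$.

In this example the long wait ends with a very good element, which pays for many later steps. In general the residual changes its direction meanwhile, and the gain could be spent on other elements. To control this effect we sort the hard steps by scale, setting

$$U(L):=\mathbb E\sum_{k\le K,\ k\text{ hard}}u_k(L).$$

Lemma 3.1(a) gives $U(L)\le LK$. The next lemma is the core of the proof. It says roughly that squaring the scale at most doubles the cost.

**Lemma 3.3.** *For $L\ge2$ and $0<\varepsilon\le1/6$,*

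$$U(L)\le2(1+6\varepsilon)\,U\big(4\sqrt L/\varepsilon\big)+12K+L/\varepsilon^2. \tag{3.4}$$

*Proof.* Put $\Lambda:=L/\varepsilon^2$, $\Lambda':=\Lambda/(1-3\varepsilon)\le2\Lambda$ and $R:=2\sqrt\Lambda$. We use the potential

$$\Psi_k:=\int_{1/\varepsilon}^\infty\big(\Lambda-D_k(s)\big)_+\,ds,\qquad D_k(s):=y_k+Q(v_k,s).$$

Since $D_k(s)\ge y_k+s$, each $\Psi_k$ is a bounded random variable. Since $y_1\ge0$, we have $\Psi_1\le\Lambda^2/2$.

Fix $k\le K$ and condition on the past. We write $v=v_k$ and $Q(s)=Q(v,s)$, and $w_s$ for the minimizers in (2.2). With $x=f-g_k$ we have $\|x\|\le2$ and $y_{k+1}=y_k+\frac12-\langle v,x\rangle-\frac12\|x\|^2$. Lemma 2.2 and (3.3) now yield

$$\begin{aligned}D_{k+1}(s)&\ge D_k(s)+\langle w_s,g_k-f\rangle-\tfrac32\\&\ge D_k(s)+\langle w_s,g_k\rangle-2\ell(w_s).\end{aligned} \tag{3.5}$$

Consider the (possibly empty) interval $S:=\{s\ge1/\varepsilon\mid Q(s)\le\Lambda'\}$. By Lemma 2.2 and the inequality $\|v-w_s\|^2\le2Q(s)$,

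$$\int_S\ell(w_s)\,ds\le\Lambda',\qquad\|v-w_s\|\le R\quad\text{for }s\in S. \tag{3.6}$$

If $s\ge1/\varepsilon$ lies outside $S$, then $Q(s)>\Lambda\ge2/\varepsilon^2$. Hence

$$\|v-w_s\|\le\sqrt{2Q(s)}\le\varepsilon Q(s),\qquad\ell(w_s)\le Q(s)/s\le\varepsilon Q(s).$$

Lemma 3.1(b) gives $\langle w_s,g_k\rangle\ge-y_k-\varepsilon Q(s)$, and (3.5) gives $D_{k+1}(s)\ge(1-3\varepsilon)Q(s)>\Lambda$. These values of $s$ therefore do not contribute to $\Psi_{k+1}$. On $S$ we apply (3.5) directly and obtain

$$\begin{aligned}\Psi_{k+1}-\Psi_k&\le X-Y,\\ X&:=\int_S\big(2\ell(w_s)+\langle w_s,g_k\rangle_-\big)\,ds,\\ Y&:=\int_S\min\big\{\langle w_s,g_k\rangle_+,\,(\Lambda-D_k(s))_+\big\}\,ds\ge0.\end{aligned}$$

We estimate the conditional expectations $\mathbb E_kX$ and $\mathbb E_kY$.

- *The loss in an easy step.* By symmetry and Lemma 2.1(a),

$$\mathbb E_k\langle w_s,g_k\rangle_-\le\frac1{2p_k}\mathbb E_g|\langle w_s,g\rangle|\le2\ell(w_s).$$

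  Thus $\mathbb E_kX\le4\Lambda'\le8\Lambda$ by (3.6).

- *The loss in a hard step.* For $s\in S$, Lemma 3.1(b), (c) and (3.6) give $\langle w_s,g_k\rangle_-\le R+\frac12$. Consequently

$$\langle w_s,g_k\rangle_-\le\ell(w_s)+\min\big\{(\langle w_s,g_k\rangle_--\theta(w_s))_+,\,R\big\}.$$

  By symmetry, the conditional expectation of the minimum is at most $\ell(w_s)\sigma(w_s,R)/(2Np_k)$. Since $\theta(w_s)\le\theta(v)$, Lemma 2.1(c) bounds this by $\ell(w_s)u_k(2R)$. With (3.6) we get

$$\mathbb E_kX\le\Lambda'\big(3+u_k(2R)\big). \tag{3.7}$$

- *The gain in a hard step.* We claim that

$$\mathbb E_kY\ge(1-2\varepsilon)\Lambda\big(u_k(L)-u_k(2R)-1\big). \tag{3.8}$$

  If $\ell(v)>L$, the right-hand side is negative by Lemma 3.1(a). Otherwise consider the interval $1/\varepsilon\le s\le(\Lambda-2L)/\ell(v)$. Its length is at least

$$\frac{\Lambda-2L-L/\varepsilon}{\ell(v)}\ge\frac{(1-2\varepsilon)\Lambda}{\ell(v)}.$$

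  On this interval $Q(s)\le\Lambda-2L$, so that $s\in S$ and $\Lambda-D_k(s)\ge2L-\frac12\ge L$. By (3.6) the integrand of $Y$ is there at least $\varphi(g_k)$, where

$$\varphi(g):=\min\big\{(\langle v,g\rangle-\theta(v)-R)_+,\,L\big\}.$$

  By Lemma 3.1(a), $\varphi$ vanishes on all rejected trials. Using symmetry once more,

$$\mathbb E_k\varphi(g_k)=\frac{\mathbb E_g\varphi(g)}{p_k}=\ell(v)\big(u_k(L+R)-u_k(R)\big).$$

  Since $u_k$ is nondecreasing, (3.8) follows.

We sum over $k\le K$ and take expectations. Since $\Psi_{K+1}\ge0$ and $3\Lambda'+\Lambda\le8\Lambda$, this gives

$$(1-2\varepsilon)\Lambda\big(U(L)-U(2R)\big)\le\Lambda'U(2R)+8\Lambda K+\Lambda^2/2.$$

Finally we divide by $(1-2\varepsilon)\Lambda$. Estimate (3.4) follows from $2R=4\sqrt L/\varepsilon$ and the inequality $\big((1-2\varepsilon)(1-3\varepsilon)\big)^{-1}\le1+12\varepsilon$, which holds for $\varepsilon\le1/6$. $\square$

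About $\log_2\log K$ applications of this lemma lead from a constant scale to the largest one. This gives our main result.

**Theorem 3.4.** *Let $M>b^2$ and assume (3.1). Then Algorithm 1.1 terminates almost surely with $\|f-f_K\|^2\le M/K$, and, with an absolute constant $C$,*

$$\mathbb E\,T_K\le\frac C\kappa\Big(1+\frac{\|\rho\|_\infty}{b-\|\rho\|_1}\Big)K\log(K+1).$$

*Proof.* Let $\varepsilon_j:=2^{-j}$ and $L_j:=2^{2^j+2j+8}$. Then

$$4\sqrt{L_j}/\varepsilon_j=L_{j-1},\qquad L_j/\varepsilon_j^2=L_{j-1}^2/16.$$

Let $J\ge2$ be minimal with $L_J\ge\sqrt{2K}$, so that $2^J\le\max\{4,\log_2(2K)\}$. For $3\le j\le J$ we have $L_{j-1}^2<2K$, and Lemma 3.3 gives

$$2^{-j}U(L_j)\le(1+6\cdot2^{-j})\,2^{-(j-1)}U(L_{j-1})+13\cdot2^{-j}K.$$

The product of the factors $1+6\cdot2^{-j}$ converges, and $U(L_2)\le L_2K$. Hence $U(L_J)\le C2^JK$.

In a hard step, $\|v_k\|\le L_J$ and Lemma 3.1(c) imply $\sigma(v_k,L_J)=\theta(v_k)/\ell(v_k)\ge\kappa/5$. In an easy step $1/p_k\le2$. Altogether

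$$\mathbb E\,T_K=\mathbb E\sum_{k\le K}\frac1{p_k}\le2K+\frac{10N}{\kappa}\,U(L_J).\qquad\square$$

**Remark 3.5.** The tolerance in (3.1) covers several further situations.

**Noisy data:** If the algorithm is applied to $f^\delta$ with $\|f^\delta-A\rho\|\le\delta$, the theorem holds up to $K=\lfloor\kappa^2M/(36\delta^2)\rfloor$. At this index the residual is $\mathcal O(\delta)$, the order reached in [9, Theorem 3.2].

**Unbounded densities:** Let $f=A\rho$ with $\|\rho\|_1<b$ and $\rho\in L^q$, $1<q<\infty$. Truncating $\rho$ at height $\lambda$ causes an error of at most $\|\rho\|_q^q\lambda^{1-q}$. Hence $\mathcal O(K^{1/(2q-2)}\log K)$ trials per step suffice on average, in every dimension.

**No margin:** Let $\|\rho\|_1\le b$ and $\|f-A\rho\|\le\frac{\kappa}{12}\sqrt{M/K}$. Then $(1-\kappa/(12\sqrt K))\rho$ satisfies (3.1), with $N\le1+12\sqrt K\|\rho\|_\infty/(\kappa b)$.

## 4 Optimality of Blind Search

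We now compare Algorithm 1.1 with all other ways of selecting an average (1.1) from random draws.

A *$(B,K)$-selection rule* observes independent parameters $t_1,t_2,\ldots\sim\mu$, stops at a possibly randomized stopping time $T$ with $\mathbb E\,T<\infty$, and returns

$$h=\sum_{j\le T}c_j\Phi(t_j)\qquad\text{with}\quad|c_j|\le\frac BK,\quad\sum_{j\le T}|c_j|\le B.$$

The rule may know $f$, $\Phi$ and $\mu$ completely. It may choose all coefficients, including their signs, after it has seen all draws. Algorithm 1.1 is a $(b,K)$-selection rule whenever $\mathbb E\,T_K<\infty$.

The following lemma is the usual density bound behind the optimality of rejection sampling (cf. [2]).

**Lemma 4.1.** *If a $(B,K)$-selection rule achieves $\mathbb E\|f-h\|\le\delta$, there is $\rho$ with*

$$\|\rho\|_1\le B,\qquad\|\rho\|_\infty\le B\,\mathbb E\,T/K,\qquad\|f-A\rho\|\le\delta.$$

*Proof.* The signed measure $\nu(P'):=\mathbb E\sum_{j\le T}c_j\mathbf 1_{P'}(t_j)$ has total variation at most $B$. By Wald's identity, $|\nu(P')|\le\frac BK\,\mu(P')\,\mathbb E\,T$. Its density $\rho$ therefore satisfies the first two bounds. The third follows from $A\rho=\mathbb Eh$ and Jensen's inequality. $\square$

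**Theorem 4.2.** *Suppose that some $(B,K)$-selection rule achieves $\mathbb E\|f-h\|\le\delta$ with $\mathbb E\,T=n$. Let $\eta>0$, $b=(1+\eta)B$ and $M\ge\max\{2b^2,144K\delta^2\}$. Then, with an absolute constant $C$, Algorithm 1.1 satisfies*

$$\mathbb E\,T_K\le C\Big(K+\frac n\eta\Big)\log(K+1).$$

*For the smallest such $M$ its error is at most $\max\{b\sqrt{2/K},\,12\delta\}$.*

*Proof.* We have $\kappa\ge1/2$, so the density from Lemma 4.1 satisfies (3.1). Moreover $\|\rho\|_\infty/(b-\|\rho\|_1)\le n/(\eta K)$. Now apply Theorem 3.4. $\square$

This comparison holds for each individual $f$, but it limits the weight of a single draw. In the worst case, removing that limit does not help:

**Remark 4.3.** Let $\lambda\ge1$ be an integer and $r=\lfloor K/(2M)\rfloor\ge1$. Take $\lambda r$ orthonormal elements $e_i$ with the uniform distribution, and $f=\frac1r\sum_{i\le r}e_i$. Then $f=A\rho$ with $\|\rho\|_1=1$ and $\|\rho\|_\infty=\lambda$. Any linear combination within distance $\sqrt{M/K}$ of $f$ involves at least half of $e_1,\ldots,e_r$. By Wald's identity, finding them takes at least $\lambda r/2$ draws on average. Thus, for fixed $b$ and $M$, the order $\|\rho\|_\infty K$ in Theorem 3.4 is necessary even with arbitrary coefficients.

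We do not know whether the factor $\log(K+1)$ can be removed. The factor $1/\eta$ is necessary up to logarithms, already on the real line.

**Theorem 4.4.** *Let $m\ge1$ be an integer, $\eta=2^{-m-1}$ and $\lambda\ge1$. There are a dictionary in $H=\mathbb R$ and data $f=A\rho$, with $\|\rho\|_1=1-\eta$ and $\|\rho\|_\infty\le4\lambda$, such that for $b=1$, $M>1$ and $K\ge120^2M/\eta^2$,*

$$\mathbb E\,T_K\ge\frac{\lambda K}{240\,\eta\,m^2}.$$

*Proof.* Let $x_j:=\frac12-2^j\eta$, $P:=\{1,x_0,\ldots,x_m\}$, $\Phi(t):=t$ and $f:=\frac12$. The measure $\mu$ gives mass $\eta/\lambda$ to the point $1$ and mass $1/(4\lambda)$ to $x_0$. The remaining mass, which is at least $1/2$, is spread evenly over $x_1,\ldots,x_m$.

Let $\rho\mu$ have mass $\beta:=\frac{1-2\eta}{1+2\eta}$ at $x_0$, mass $1-\eta-\beta\in(0,3\eta)$ at $1$, and no mass elsewhere. Then $A\rho=f$, and the norms of $\rho$ are as stated.

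Put $z_k:=\sqrt{Mk}+\sum_{i\le k}(g_i-\frac12)$, so that the test (1.2) reads $0\le z_k\le2\sqrt{Mk}$. For $k>K/2$,

$$z_k=z_{k-1}+g_k-\tfrac12+d_k\qquad\text{with}\quad0<d_k\le\sqrt{M/k}\le\eta/2.$$

We follow the increasing concave function $V(z):=z+\log(1+z/\eta)$ through these steps. If $g_k=1$, it increases by at most $1+\log(1+1/\eta)\le m+3$. Every other accepted element decreases $z$ by at least $\eta/2$. A decrease of $z$ by $\Delta$ lowers $V$ by at least $\Delta\,(1+1/(z_{k-1}+\eta))$. We distinguish two cases.

- If $z_{k-1}<2\eta$, every accepted element other than $1$ lowers $V$ by at least $1/6$.
- If $z_{k-1}\ge2\eta$, let $j\in\{1,\ldots,m\}$ be maximal with $2^j\eta\le z_{k-1}$. The trial $x_j$ passes the test, so $g_k=x_j$ with probability at least $1/(4m)$. It decreases $z$ by at least $2^{j-1}\eta$. For $j=m$ this equals $1/4$, and for $j<m$ it is at least $(z_{k-1}+\eta)/6$. Either way $V$ falls by at least $1/6$.

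The variable $V(z_k)-V(z_{k-1})-(m+4)\mathbf 1_{\{g_k=1\}}$ is therefore nonpositive, with expectation at most $-1/(24m)$. The assumption on $K$ and $1/\eta\ge4m$ give

$$V(z_{\lfloor K/2\rfloor})\le2z_{\lfloor K/2\rfloor}+1/\eta\le5\sqrt{MK}\le\frac K{96m}.$$

Summing over $K/2<k\le K$ and using $V\ge0$, we obtain

$$(m+4)\,\mathbb E\,\#\{k\le K\mid g_k=1\}\ge\frac K{48m}-\frac K{96m}=\frac K{96m}.$$

A trial equals $1$ with probability $\eta/(2\lambda)$. Wald's identity and $m+4\le5m$ complete the proof. $\square$

**Remark 4.5.** In this example, rejection sampling from $\rho/\|\rho\|_1$ is a $(1-\eta,K)$-selection rule with $\delta\le K^{-1/2}$ and $n\le6\lambda K$. Taking $M=144$ shows that Theorem 4.2 is sharp up to logarithms for $K^{-1/2}\lesssim\eta\le1/4$.

The same rule is also a $(1,K)$-selection rule. Against competitors with the same smoothness parameter, blind search can therefore lose a factor of order $\sqrt K/\log^2K$. By Lemma 4.1 and Remark 3.5 it never loses more than $\mathcal O(\sqrt K\log K)$, provided $M\ge\max\{2b^2,576K\delta^2\}$.

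## 5 Gaussian Functions

Finally we return to the setting of the experiments in [9], now with $d$ variables. Let $H=L^2(\Omega)$ with $\Omega\subset\mathbb R^d$ open and nonempty, let $\mu$ be uniform on a closed cube $P\subset\mathbb R^d$, and for $\alpha>0$ let

$$\Phi(t)=(2\alpha/\pi)^{d/4}e^{-\alpha|\,\cdot\,-t|^2},\qquad f=\sum_{j=1}^ma_j\Phi(\tau_j),\qquad B=\sum_{j=1}^ma_j.$$

Here $a_j>0$, and the centers $\tau_j$ are distinct interior points of $P$. In [9] one has $d=1$, $m=3$ and $B=1$. Below, the positive constants $c$ and $C$ may depend on all these data and on $b$ and $M$, but not on $k$ or $K$.

**Theorem 5.1.** *Fix $M>b^2$ and let $K$ be sufficiently large.*

(a) *If $b=B$, then $cK^{1+d/4}\le\mathbb E\,T_K\le CK^{1+d/4}$. The lower bound holds for every $(B,K)$-selection rule with mean error at most $\sqrt{M/K}$.*

(b) *If $b>B$, then $\mathbb E\,T_K\le CK(\log K)^d$.*

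The upper bound in (a) is the Taylor argument of [9, Remark 4.8]. For (b) we use a Bernstein-type inequality. Inequalities of this kind are applied to random greedy selection in [6].

*Proof.* We rescale to $M=1$. In step $k$ put $\xi(t):=\langle v_k,\Phi(t)\rangle$ and choose a center $\tau$ with $B\xi(\tau)\ge\langle v_k,f\rangle$. Estimate (3.2) does not depend on (3.1). It shows that one of the trials $\pm b\Phi(t)$ is accepted whenever

$$b|\xi(t)|\ge\langle v_k,f\rangle-\kappa/2. \tag{5.1}$$

*Upper bound in (a).* The second derivatives of $\xi$ are bounded by $C\|v_k\|\le C\sqrt k$. Hence (5.1) holds on the half ball given by $|t-\tau|\le ck^{-1/4}$ and $\nabla\xi(\tau)\cdot(t-\tau)\ge0$. Thus $p_k\ge ck^{-d/4}$.

*Lower bound in (a).* The functions $t\mapsto\langle w,\Phi(t)\rangle$, $w\in H$, form a dense subspace of $C^2(P)$. Indeed, taking derivatives of mollifiers at a point $x_0\in\Omega$ for $w$ shows that the closure contains all products of a polynomial with $e^{-\alpha|x_0-t|^2}$. Finitely many values and gradients can be matched exactly in such an approximation, because a continuous linear map onto a finite-dimensional space remains onto on a dense subspace.

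We approximate $1-c\prod_j|t-\tau_j|^2$ in this way, with $c$ so small that this function is at least $1/2$ on $P$, and we match values and gradients at the centers. Writing $r(t)$ for the distance to the nearest center, we obtain a fixed $w$ such that $\psi(t):=\langle w,\Phi(t)\rangle$ satisfies

$$\psi(\tau_j)=1,\qquad0\le\psi\le1-c\,r^2\quad\text{on }P.$$

Let $\rho$ be the density of Lemma 4.1 for $\delta=K^{-1/2}$. Since $\langle w,f\rangle=B$,

$$B-C\delta\le\langle w,A\rho\rangle\le\|\rho\|_1-c\int|\rho|\,r^2\,d\mu.$$

Together with $\|\rho\|_1\le B$ this gives $\|\rho\|_1\ge B-C\delta$ and $\int|\rho|r^2d\mu\le C\delta$. By Markov's inequality, $|\rho|\mu$ has mass at least $B/2$ on the set $\{r\le C\sqrt\delta\}$, whose measure is at most $C\delta^{d/2}$. Hence $\|\rho\|_\infty\ge cK^{d/4}$, and Lemma 4.1 gives the claim.

*Proof of (b).* If $\langle v_k,f\rangle\le\kappa/2$, then $p_k\ge1/2$ by (5.1). We may therefore assume $\xi(\tau)\ge\kappa/(2B)$. Fix $r_0>0$ such that $P$ contains the balls of radius $2r_0$ around the centers, and put

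$$\omega:=\log(k+2),\qquad\zeta(t):=\xi(t)\,e^{-C_0\omega|t-\tau|^2}.$$

Since $|\xi|\le\sqrt{2k}$, for a sufficiently large constant $C_0$ the maximum $Z\ge\xi(\tau)$ of $|\zeta|$ over $\mathbb R^d$ is attained at a point $t^*$ with $|t^*-\tau|\le r_0$.

For $t\in\mathbb R^d$ and a real unit vector $e$, the function $z\mapsto\zeta(t+ze)$ extends to an entire function. For $|\mathrm{Im}\,z|\le1$ it is bounded by

$$\|v_k\|\,e^{\alpha+C_0\omega}\le Ze^{C\omega},$$

and on the real axis it is bounded by $Z$. The three lines theorem gives the bound $Ze^C$ for $|\mathrm{Im}\,z|\le1/\omega$. Cauchy's estimate then yields $|\nabla\zeta|\le C\omega Z$ on $\mathbb R^d$.

Since $b>B$, there is a ball in $P$ of radius $c/\omega$ around $t^*$ on which

$$b|\xi(t)|\ge b|\zeta(t)|\ge BZ\ge\langle v_k,f\rangle.$$

Hence $p_k\ge c\,\omega^{-d}$, and summation over $k$ finishes the proof. $\square$

**Remark 5.2.** The adaptive algorithm of [9] is designed to keep its parameter below $B$, so that its iterates are at least as smooth as $f$. Its coefficients after $K$ steps are then bounded by $B/K$. By Theorem 5.1(a), no selection from uniform draws with this property can maintain the rate $K^{-1/2}$ with fewer than $cK^{d/4}$ trials per step on average. By Theorem 5.1(b), exceeding $B$ by any fixed percentage reduces this number to $\mathcal O((\log K)^d)$.
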